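# The Oracle Complexity of Independence in Combinatorial Semi-Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic combinatorial semi-bandits with $d$ independent arms and actions of size at most $m$, when the action set is accessible only through an $\alpha$-approximation oracle. Independence is known to reduce the factor $m$ in the regret bound $O(md\log(T)/\Delta_{\min})$ to a polylogarithmic one, but existing algorithms need an exact or specially structured oracle for this. We show that every approximation oracle suffices, and we determine, up to logarithmic factors, how many calls are needed. With $d^q$ calls, the optimal factor is $m/q$ for monotone smooth rewards, and $\sqrt{m/q}$ for linear rewards when $\alpha<1$. For linear rewards with an exact oracle and a unique optimum, $O(d^2\log T)$ calls give the factor $\log m$. Our algorithms are deterministic and do not know the gaps.

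## 1 Introduction

In a combinatorial semi-bandit problem, a learner repeatedly selects an action, such as a cut in a graph or a set of seeds in a social network. The action triggers some of $d$ basic arms, whose random outcomes are then observed. Its expected reward depends on the unknown means of the arms. Maximizing this reward is often NP-hard even when the means are known. Following [1], the learner is therefore given an offline $\alpha$-approximation algorithm as a black box, and competes with $\alpha$ times the optimal reward.

The standard algorithm, CUCB, gives the oracle an upper confidence bound on every mean. When actions trigger at most $m$ arms, its regret is $O(md\log(T)/\Delta_{\min})$ [2, 3]. This is optimal if outcomes may be arbitrarily correlated. With independent outcomes, however, many estimates are unlikely to be far off at the same time, and a joint confidence region removes almost all of the factor $m$ [4, 5].

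The joint region is an ellipsoid, so it has no largest point to give to the oracle. Querying a fine net of the region takes exponentially many calls. Querying one random point per round, as Thompson sampling does, can result in linear regret when the oracle is approximate [6]. Later work identified particular oracles for which this failure does not occur [7, 8]. To our knowledge, it has remained open whether an efficient learner can benefit from independence with an arbitrary oracle.

We answer this question by characterizing the trade-off between regret and oracle calls. Our algorithms use confidence intervals much narrower than those of CUCB. By independence, only a few of these intervals fail, and the oracle is called on a small family of corrections. Our lower bounds show that the resulting trade-offs are essentially optimal.

## 2 Contribution and Related Work

### 2.1 Monotone rewards

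**Contribution.** (a) We prove that a learner limited to $Q$ oracle calls suffers regret of order
$$\frac{m\log(d/m)}{\log Q}\cdot\frac{d\log T}{\Delta_{\min}}$$
on some instance with independent arms (Theorem 1). This holds even when the oracle is exact.

(b) We propose SPOT-1 (SParse OpTimism), which has the same trade-off up to logarithmic factors (Theorem 2). For any fixed $\varepsilon>0$, it achieves regret
$$O\Big(\frac{d\log(em)\log T+dm\log(d\log T)}{\Delta_{\min}}\Big)$$
with $O(d^2T^{\varepsilon}\log T)$ calls in total. It works with any approximation oracle and allows probabilistically triggered arms.

**Related work.** Combes et al. [4] introduced ESCB, which exploits independence for linear rewards and has regret $O(\sqrt m\,d\log(T)/\Delta_{\min})$. Degenne and Perchet [5] reduced $\sqrt m$ to $\log^2m$. Both algorithms maximize a nonlinear index over all actions.

Thompson sampling attains the factor $\log^2m$ with an exact oracle, with an additive term exponential in $m$ [9]. Kong et al. [7] analyzed it with the greedy oracle, and Perrault [8] with oracles that reduce to exactly solved subproblems. Liu et al. [10] obtain a logarithmic dependence on $m$ under a stronger, variance-weighted smoothness condition, or with an oracle that also optimizes the exploration bonus. In the related setting of monotone stochastic optimization, the bounds of Hu and Ghuge [11] extend to approximation oracles that satisfy a compatibility condition.

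### 2.2 Linear rewards

**Contribution.** (a) For every $\alpha<1$, we prove a lower bound with factor $\sqrt{m/q}$ for learners that make $d^q$ calls (Theorem 3).

(b) SPOT-2 matches it up to logarithmic factors (Theorem 4). In particular, $O(d^2\log T)$ calls improve the leading term of CUCB by a factor $\sqrt m$ for every linear problem that has an approximation algorithm.

(c) With an exact oracle and a unique optimum, SPOT-E attains the factor $\log(em)$ with $O(d^2\log T)$ calls (Theorem 5). The factor $\sqrt m$ is thus caused by approximation.

**Related work.** Efficient versions of ESCB exist for matroids [12] and for action sets on which a budgeted linear problem can be solved [13]. Zhang and Combes [14] give a version of Thompson sampling with polynomial lower-order terms, using an exact oracle in every round.

| Algorithm | Rewards | Oracle | Calls | Factor |
|---|---|---|---|---|
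| CUCB [2, 3] | monotone | any | $T$ | $m$ |
| ESCB [4, 5] | linear | maximizes the index | $T$ | $\log^2m$ |
| Thompson sampling [8, 9] | smooth | exact or structured | $T$ | $\log^2m$ |
| Thompson sampling [14] | linear | exact | $T$ | $\log m$ |
| SPOT-1 | monotone | any | $d(d+1)^j\log T$ | $m/j+\log m$ |
| SPOT-2 | linear | any | $d(d+1)^j\log T$ | $\sqrt{m\log(ej)/j}+\log m$ |
| SPOT-E | linear | exact | $d^2\log T$ | $\log m$ |

*Table 1: Order of the factor multiplying $d\log(T)/\Delta_{\min}$ in the regret. The integer $j$ is a parameter.*

**Example 1: maximum cut.** The arms are the $d$ edges of a graph and the actions are its cuts, so $m\le d$. With any approximation algorithm, SPOT-2 with $j=1$ reduces the coefficient of $\log(T)/\Delta_{\min}$ from $d^2$ to $d^{3/2}$. With $O(d^2T^\varepsilon\log T)$ calls, SPOT-1 reduces it to $d\log d$.

**Example 2: influence maximization.** In the independent cascade model on a graph with $n$ nodes and $d$ edges, the spread divided by $n$ satisfies the assumptions below [3]. With $O(d^2T^\varepsilon\log T)$ calls, SPOT-1 reduces the coefficient of $\log(T)/\Delta_{\min}$ from $n^2d^2$ to $n^2d\log d$ on every graph.

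## 3 Models and Objectives

Fix integers $d\ge2$, $1\le m\le d$ and $T\ge3$. The outcomes $(X_{i,s})_{i\in[d],s\ge1}$ are independent and take values in $[0,1]$. Those of arm $i$ have unknown mean $\theta_i$. The $s$-th time arm $i$ is triggered, the learner observes $X_{i,s}$.

In round $t$ the learner plays an action $M(t)$ from a finite set $\mathcal M$. Given the past and $M(t)=M$, arm $i$ is triggered with probability $p_i(M)$, where $\sum_ip_i(M)\le m$. Each action has a reward function $r(M,\cdot):[0,1]^d\to\mathbb R_+$, and its expected reward is $r(M,\theta)$. We make the two assumptions of [3]:

* **(A1)** $r(M,x)\le r(M,y)$ whenever $x\le y$ coordinatewise.
* **(A2)** $|r(M,x)-r(M,\theta)|\le\sum_ip_i(M)|x_i-\theta_i|$ for all $x$.

An instance is *linear* if each action is a set of at most $m$ arms, triggers exactly these arms, and has reward $r(M,x)=x(M):=\sum_{i\in M}x_i$.

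Let $\mathrm{opt}(x)=\max_Mr(M,x)$ and $\alpha\in(0,1]$. On a query $x\in[0,1]^d$, the oracle returns an action $M$ and a value $v$ with
$$\alpha\,\mathrm{opt}(x)\le v\le r(M,x).$$
When $r$ is computable, one takes $v=r(M,x)$. For linear instances, rescaling allows any query in $\mathbb R_+^d$. The oracle is part of the instance, and the learner may play any action that it has returned. An algorithm has *budget* $Q$ if it never makes more than $Q$ calls in total.

The gap of an action is $\Delta_M=(\alpha\,\mathrm{opt}(\theta)-r(M,\theta))_+$, and $\Delta_{\min}$ is the smallest positive gap. We exclude the trivial case in which all gaps vanish. The regret is
$$R(T)=\mathbb E\Big[\sum_{t=1}^T\Delta_{M(t)}\Big].$$
For $\alpha=1$ this is the usual regret. For $\alpha<1$ it dominates the *signed* regret, defined without the positive part. All our upper bounds, and Theorem 1, also hold for the signed regret. Theorem 3 concerns $R(T)$ only. If each oracle call may fail with probability $\eta$, the upper bounds increase by at most $\eta QT\max_M\Delta_M$.

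For a class $\mathcal C$ of instances, the best factor attainable with budget $Q$ is
$$\kappa(\mathcal C,Q)=\inf_{\text{algorithms with budget }Q}\ \sup_{\text{instances in }\mathcal C}\ \frac{\Delta_{\min}R(T)}{d\log T}.$$
Let $\mathcal G_\alpha$ be the class of instances with a unique optimal action, and $\mathcal L_\alpha$ its subclass of linear instances. Among the upper bounds, only Theorem 5 uses uniqueness.

Throughout, $C$ denotes a universal constant, and
$$L=\log T,\qquad J=1+\lfloor\log_2T\rfloor,\qquad N=2dJ,\qquad c=\log N .$$

## 4 Monotone Rewards

### 4.1 Regret Lower Bound

**Theorem 1.** *Let $\alpha\in(0,1]$, $d>m$, $T\ge256$ and $0<\Delta\le m/16$. Suppose that*
$$k:=\Big\lceil\frac{\log(4Q)}{\log(d/m)}\Big\rceil\le\frac m4 .$$
*There is a family of Bernoulli instances in $\mathcal G_\alpha$, all with $\Delta_{\min}\ge2\alpha\Delta/m$, with the following property. If an algorithm with budget $Q$ has regret at most $2\alpha\Delta\sqrt T/m$ on all of them, then on one of them $\Delta_{\min}=\Delta$ and*
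$$R(T)\ge\frac{m}{768\,k}\cdot\frac{d\log T}{\Delta}.$$

The construction hides an action that becomes optimal when the means of $k$ unknown arms increase slightly. A query that raises few coordinates is unlikely to raise all $k$ of them. A query that raises many coordinates is answered by an ordinary action that profits from these increases. The learner can therefore rule out the hidden action only by estimating the individual means accurately.

### 4.2 Algorithm

#### 4.2.1 Estimates and epochs

At the start of a round, let $s_i$ be the number of observations of arm $i$. Let $n_i$ be the largest power of two not exceeding $s_i$, and let $\hat\theta_i$ be the average of the first $n_i$ observations. If $s_i=0$, set $n_i=1$ and $\hat\theta_i=0$. For $I\subset[d]$, write $V(I)=\sum_{i\in I}1/n_i$.

An epoch starts in round 1 and after each round in which some $s_i$ reaches a power of two, a doubling rule familiar from [15]. There are at most $1+dJ\le N$ epochs. The quantities $n_i$ and $\hat\theta_i$ are constant within each of them.

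#### 4.2.2 The SPOT-1 algorithm

> **Algorithm 1: SPOT**
>
> At the start of each epoch:
> 1. Form a set $\mathcal X$ of queries from $(\hat\theta_i,n_i)_{i\in[d]}$.
> 2. Call the oracle on every $x\in\mathcal X$.
> 3. Until the epoch ends, play the returned action with the largest value $v$.

Taking the best of several perturbed estimates is also used in optimistic Thompson sampling [16]. Here the perturbations are deterministic and sparse.

For an integer $j\ge1$, SPOT-1 has one query for each vector $\xi$ of nonnegative integers with $\sum_i\xi_i\le j$:
$$x^\xi_i=\min\Big\{1,\ \hat\theta_i+\sqrt{\frac{c+(1+\xi_i)L/j}{n_i}}\Big\}.$$
There are at most $(d+1)^j$ such queries.

**Theorem 2.** *Under (A1) and (A2), and with any $\alpha$-approximation oracle, SPOT-1 has budget $N(d+1)^j$ and*
$$R(T)\le\frac{Cd}{\Delta_{\min}}\Big[\Big(\frac mj+\log(em)\Big)\log T+m\log N\Big].$$

For $\varepsilon\in(0,1]$, the choice $j=\lceil\varepsilon L/\log(d+1)\rceil$ gives a budget of at most $N(d+1)T^\varepsilon$, and $mL/j\le m\log(N)/\varepsilon$. This is the bound announced in Section 2.1.

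## 5 Linear Rewards

### 5.1 Regret Lower Bound

**Theorem 3.** *For each $\alpha\in(0,1)$ there is $c_\alpha>0$ for which the following holds. Suppose that $d\ge4m^2$, $T\ge256$, $\sqrt T\ge mdL/\alpha^2$, and*
$$j:=\Big\lceil\frac{\log(4Q)}{\log(d/(2m^2))}\Big\rceil\le c_\alpha m .$$
*Then $\kappa(\mathcal L_\alpha,Q)\ge c_\alpha\sqrt{m/j}$.*

In this construction the learner can explore in two ways. Some actions observe many uncertain arms and are clearly bad. Others observe few such arms and are nearly as good as the best known action. An approximation oracle need not disclose whether the latter lie above or below $\alpha\,\mathrm{opt}(\theta)$. The learner must limit its use of both kinds, and balancing the two limits gives the square root.

### 5.2 The SPOT-2 Algorithm

With linear rewards, an underestimate on one arm of the optimal action can be offset by an overestimate on another. It therefore suffices to guess a few of the underestimated arms.

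For $1\le j\le m$, set
$$k=\max\Big\{j,\sqrt{\frac{mj}{\log(ej)}}\Big\},\qquad w_i=\hat\theta_i+\sqrt{\frac{c+L/k}{n_i}} .$$
SPOT-2 is Algorithm 1 with the query $x^\emptyset=w$ and, for each nonempty $I\subset[d]$ with $|I|\le j$, the query
$$x^I_i=w_i+\frac{\mathbb 1\{i\in I\}}{n_i}\sqrt{\frac{kL}{jV(I)}} .$$
The added weights sum to $\sqrt{(kL/j)V(I)}$. This is an inflated ESCB bonus [4] for the set $I$.

**Theorem 4.** *On any linear instance, and with any $\alpha$-approximation oracle, SPOT-2 has budget $N(d+1)^j$ and*
$$R(T)\le\frac{Cd}{\Delta_{\min}}\Big[\Big(\sqrt{\frac{m\log(ej)}{j}}+\log(em)\Big)\log T+m\log N\Big].$$

### 5.3 Exact Oracles

An exact oracle allows the learner to test whether the best action is isolated at a given precision $u$. Let $f=L+mc$, and let $e_i$ be the $i$-th unit vector.

> **Algorithm 2: SPOT-E**
>
> Set $u=m$. At the start of each epoch:
> 1. Set $w_i=\hat\theta_i+\min\{\sqrt{f/n_i},\,f/(un_i)\}$. Query $w$ and $w+3ue_i$ for all $i\in[d]$. Call the returned actions *candidates*.
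> 2. If a candidate $M$ has $V(M)>u^2/f$, play it until the epoch ends.
> 3. Otherwise, if all candidates coincide, play that action in all remaining rounds.
> 4. Otherwise, halve $u$ and return to step 1.

**Theorem 5.** *On $\mathcal L_1$, SPOT-E has budget $2N(d+1)$ and*
$$R(T)\le\frac{Cd\log(em)}{\Delta_{\min}}\,(\log T+m\log N).$$

The five theorems combine as follows.

**Corollary 1.** *Let $d\ge8m^3$, $L\ge m\log N$, $\sqrt T\ge64mdL/\alpha^2$ and $Q=d^q\ge N^3$. There is $c'_\alpha>0$, depending only on $\alpha$, such that for $q\le c'_\alpha m$,*
$$c'_\alpha\,\frac mq\ \le\ \kappa(\mathcal G_\alpha,Q)\ \le\ C\Big(\frac mq+\log(em)\Big)\qquad(\alpha\le1),$$
$$c'_\alpha\sqrt{\frac mq}\ \le\ \kappa(\mathcal L_\alpha,Q)\ \le\ C\Big(\sqrt{\frac{m\log(eq)}q}+\log(em)\Big)\qquad(\alpha<1).$$
*Moreover, $\kappa(\mathcal L_1,Q)\le C\log(em)$.*

For polynomial budgets, that is, for constant $q$, the three factors are $\Theta(m)$, $\Theta(\sqrt m)$ and $O(\log m)$.

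## 6 Conclusion

Independence between arms can be exploited through any approximation oracle, and the gain is governed by the logarithm of the number of calls. Our bounds are tight up to constants for polynomial budgets in the regime of Corollary 1. For larger budgets, the additive $\log m$ and the factor $\sqrt{\log q}$ in the linear case are not matched by our lower bounds. We also leave open whether the factor $\sqrt m$ can be avoided for the signed regret, where rounds above the benchmark may compensate for rounds below it.

---

# Supplementary Materials and Proofs

## A Regret Lower Bounds

In both constructions, a set of *public* actions is common to all instances, and each public action triggers a fixed set of arms. We write $O_0$ for the map that returns a best public action and its exact value, with a fixed rule for ties. The proofs remain valid if the learner knows the public actions and may play them without calling the oracle.

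### A.1 A change of measure

Let $\mathrm{kl}$ denote the Bernoulli Kullback–Leibler divergence. Fix $U\subset[d]$ and an integer $1\le k\le|U|$. Consider a reference instance with oracle $O_0$ and Bernoulli arms whose means equal $\mu$ on $U$. Write $\mathbb P_0$ for the law of a run on this instance.

For each $k$-subset $S\subset U$, consider an instance in which the means on $S$ are changed to $\mu'$. Its oracle agrees with $O_0$ outside a set $\mathcal Y_S$ of queries. Write $\mathbb P_S$ for the law of a run, and $E_S$ for the event that no query belongs to $\mathcal Y_S$.

**Lemma 1.** *Let $T\ge256$, and consider an algorithm with budget $Q$. Suppose that*

1. *each query belongs to $\mathcal Y_S$ for at most a fraction $1/(4Q)$ of the sets $S$, and*
2. *$\mathbb P_S(E_S)\le T^{-1/2}$ for all $S$.*

*Then the final observation counts $s_i(T)$ satisfy*
$$\sum_{i\in U}\mathbb E_0[s_i(T)]\ge\frac{|U|\,L}{16\,k\,\mathrm{kl}(\mu,\mu')}.$$

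**Proof.** By the first assumption, the average of $\mathbb P_0(E_S^c)$ over $S$ is at most $1/4$. Hence $\mathbb P_0(E_S)\ge1/2$ for at least half of the sets $S$. Fix one of them.

Let $\mathbb P'_S$ be the law of a run in which the means are those of instance $S$ but all queries are answered by $O_0$. Such a run coincides with a run on instance $S$ until the first query in $\mathcal Y_S$. Therefore $\mathbb P'_S(E_S)=\mathbb P_S(E_S)\le T^{-1/2}$.

The chain rule and the data-processing inequality, used as in [17], give
$$\mathrm{kl}(\mu,\mu')\sum_{i\in S}\mathbb E_0[s_i(T)]=\mathrm{KL}(\mathbb P_0,\mathbb P'_S)\ge\mathrm{kl}\big(\mathbb P_0(E_S),\mathbb P'_S(E_S)\big)\ge\frac L4-\log2\ge\frac L8 .$$
Here we used $\mathrm{kl}(a,b)\ge a\log(1/b)-\log2$.

The average of the left side over all $S$ is thus at least $L/16$. Each arm of $U$ belongs to a fraction $k/|U|$ of the sets, and the claim follows. $\square$

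### A.2 Proof of Theorem 1

Set $\epsilon=4\Delta/m\le1/4$ and $v_0=m/2+\Delta$. Note that $m\ge4k\ge4$.

**Step 1: the instances.** The public actions are:

* all $m$-subsets $M$ of $[d]$, each triggering its own arms and having reward $x(M)$;
* a *safe* action, which triggers no arm and has constant reward $v_0$.

In the reference instance all means equal $1/2$. If $\alpha<1$, this instance also contains an action of constant reward $v_0/\alpha$. Then $O_0$ is a valid oracle and $\alpha\,\mathrm{opt}(\theta)=v_0$. Every $m$-subset has gap $\Delta=\Delta_{\min}$.

For a $k$-subset $S$ of $U=[d]$, define
$$\phi_S(x)=\min\Big\{\frac\epsilon2,\ \Big(\min_{i\in S}x_i-\frac12-\frac\epsilon2\Big)_+\Big\}.$$
In instance $S$, the means on $S$ are $1/2+\epsilon$. Its actions are the public ones and an action $H_S$ with reward $v_0+\alpha\phi_S(x)$. If $\alpha<1$, there is also an action $H'_S$ with reward $v_0/\alpha+\phi_S(x)$. Both new actions trigger $S$, so (A1) and (A2) hold.

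**Step 2: the oracles.** Let $B(x)=\{i:x_i>1/2+\epsilon/2\}$ and
$$\mathcal Y_S=\{x:\ S\subset B(x),\ |B(x)|<m\}.$$
On $\mathcal Y_S$, the oracle returns the best among $H_S$ and the public actions. Elsewhere it agrees with $O_0$.

Since $\alpha\,r(H'_S,x)=r(H_S,x)$, this oracle is valid provided that, for $x\notin\mathcal Y_S$, some public action is at least as good as $H_S$. There are two cases.

* If $S\not\subset B(x)$, then $\phi_S(x)=0$, and the safe action suffices.
* If $|B(x)|\ge m$, some $m$-subset has reward at least $m/2+m\epsilon/2=v_0+\Delta\ge v_0+\epsilon/2$.

A fixed query belongs to $\mathcal Y_S$ for at most a fraction $\binom mk/\binom dk\le(m/d)^k\le1/(4Q)$ of the sets $S$.

**Step 3: the regret.** In instance $S$, every $m$-subset has mean reward at most $m/2+k\epsilon\le v_0$. The optimal action is unique, and $\alpha\,\mathrm{opt}(\theta)=v_0+\alpha\epsilon/2$. All public actions thus have gap at least $\alpha\epsilon/2=2\alpha\Delta/m$, and the other actions have gap zero.

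On $E_S$ only public actions are played. The assumed regret bound therefore gives $\mathbb P_S(E_S)\le T^{-1/2}$.

For $\epsilon\le1/4$ we have $\mathrm{kl}(\frac12,\frac12+\epsilon)=-\frac12\log(1-4\epsilon^2)\le3\epsilon^2$. In the reference instance, each play of an $m$-subset yields $m$ observations and costs $\Delta$. By Lemma 1,
$$R(T)\ge\frac\Delta m\cdot\frac{dL}{48k\epsilon^2}=\frac{mdL}{768k\Delta}.$$

In all these instances, no action returned by the oracle has mean reward above $\alpha\,\mathrm{opt}(\theta)$. The signed regret therefore equals $R(T)$. $\square$

### A.3 Proof of Theorem 3

Set $h=\lfloor\alpha m/2\rfloor$, $\ell=2h$ and $k=\lceil\sqrt{jh}\rceil$. If $c_\alpha\le\alpha(1-\alpha)^2/1024$, the condition $1\le j\le c_\alpha m$ gives $h\ge\alpha m/4$ and $\sqrt{j/h}\le(1-\alpha)/16$. Consequently,
$$8j\le k\le2\sqrt{jh}\le(1-\alpha)h/8. \tag{1}$$

Suppose that an algorithm with budget $Q$ satisfies $R(T)\le\kappa dL/\Delta_{\min}$ on all of $\mathcal L_\alpha$. We may assume $\kappa\le m$, since otherwise there is nothing to prove.

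**Step 1: the public actions.** Partition the arms into a set $W_0$ of size $\lfloor\ell/\alpha\rfloor\le m$ and its complement $U$. Then $|U|\ge d/2$. The public actions are:

* *safe* actions, consisting of $\ell$ arms of $W_0$;
* *narrow* actions, consisting of $j$ arms of $U$ and $\ell-k-j$ arms of $W_0$;
* *wide* actions, consisting of $h$ arms of $U$.

For every query $x$, the best safe action has reward at least $(\ell/|W_0|)\,x(W_0)\ge\alpha\,x(W_0)$. So $O_0$ remains a valid oracle when any subset of $W_0$ is added as an action.

**Step 2: two reference instances.** Let all arms be Bernoulli with mean $1/10$. We add one more action in two different ways. By (1), it has more than $\ell$ arms in both cases, and is thus the unique optimum.

*First instance.* Add a subset of $W_0$ of size $\lfloor(\ell-k)/\alpha\rfloor$. Then $10\alpha\,\mathrm{opt}(\theta)\in(\ell-k-1,\ell-k]$. Only the wide actions have positive gap, and $\Delta_{\min}\ge(h-k-1)/10\ge h/20$.

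*Second instance.* Add $W_0$ itself. Then $10\alpha\,\mathrm{opt}(\theta)\in(\ell-1,\ell]$. The narrow and wide actions have positive gap, and $\Delta_{\min}\ge(k-1)/10\ge k/20$.

The two instances have the same means and the same oracle, so the algorithm has the same law $\mathbb P_0$ on both. On any instance, the expected number of rounds with positive gap is at most $\kappa dL/\Delta_{\min}^2$. Under $\mathbb P_0$, the expected numbers of wide and narrow plays are therefore at most $400\kappa dL/h^2$ and $400\kappa dL/k^2$, respectively. Since $k^2\ge jh$,
$$\sum_{i\in U}\mathbb E_0[s_i(T)]\le400\kappa dL\Big(\frac1h+\frac j{k^2}\Big)\le\frac{800\kappa dL}h. \tag{2}$$

**Step 3: the hidden action.** Fix $W\subset W_0$ with $|W|=\lfloor\ell/\alpha\rfloor-3k-j$. By (1), $|W|\ge\ell$. For a $k$-subset $S\subset U$, instance $S$ has the public actions and the action $W\cup S$, which has at most $m$ arms. Its means are $9/10$ on $S$ and $1/10$ elsewhere.

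For a query $x$, let $B_a(x)$ consist of the $a$ arms of $U$ with the largest coordinates, with a fixed rule for ties. Define
$$\mathcal Y_S=\{x:\ |S\cap B_h(x)|\ge j\}.$$
The oracle is exact on $\mathcal Y_S$ and agrees with $O_0$ elsewhere. A fixed query belongs to $\mathcal Y_S$ for at most a fraction
$$\binom kj\Big(\frac h{|U|}\Big)^j\le\Big(\frac{2m^2}d\Big)^j\le\frac1{4Q}$$
of the sets $S$.

To check that the oracle is valid, we dominate the scaled hidden action by a mixture of public actions, in the spirit of [18]. Let $x\notin\mathcal Y_S$. Each coordinate in $U\setminus B_h(x)$ is at most the average over $B_h(x)$, so
$$x(S)\le x(B_j(x))+\frac kh\,x(B_h(x)).$$
Put $\rho=\alpha k/h$, which is at most $1-\alpha$ by (1). Mix the best narrow, wide and safe actions with weights $\alpha$, $\rho$ and $1-\alpha-\rho$. For $a\le|W|$, the best $a$ arms of $W_0$ have total weight at least $a\,x(W)/|W|$. The reward of the mixture is thus at least
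$$\alpha\,x(S)+\frac{\alpha(\ell-k-j)+(1-\alpha-\rho)\ell}{|W|}\,x(W).$$
The numerator equals $\ell-\alpha(3k+j)$, which is at least $\alpha|W|$. Hence some public action has reward at least $\alpha\,x(W\cup S)$, as required.

**Step 4: conclusion.** In instance $S$, the mean rewards of safe, narrow and wide actions are at most
$$\frac\ell{10},\qquad\frac{\ell-k+8j}{10},\qquad\frac{h+8k}{10}.$$
By (1), all three are at most $\ell/10$. On the other hand,
$$\alpha\,\theta(W\cup S)=\frac{\alpha(|W|+9k)}{10}\ge\frac{\ell+\alpha(6k-j-1)}{10}\ge\frac\ell{10}+\alpha .$$
So $W\cup S$ is the unique optimum, and every public action has gap at least $\alpha$. On $E_S$ all $T$ rounds have positive gap, which gives
$$\mathbb P_S(E_S)\le\frac{\kappa dL}{\alpha^2T}\le T^{-1/2}.$$

Since $\mathrm{kl}(1/10,9/10)\le2$, Lemma 1 shows that the left side of (2) is at least $dL/(64k)$. Therefore
$$\kappa\ge\frac h{51200\,k}\ge\frac1{102400}\sqrt{\frac hj}.$$
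As $h\ge\alpha m/4$, the theorem follows after decreasing $c_\alpha$ if necessary. $\square$

## B Regret Analysis of SPOT

In this section we write $\delta=\Delta_{\min}$, and $M^\star$ denotes an optimal action.

### B.1 A concentration inequality

**Lemma 2.** *There are nonnegative random variables $Z_1,\dots,Z_d$ such that, in every round,*
$$|\hat\theta_i-\theta_i|\le\sqrt{\frac{c+Z_i}{n_i}}\qquad\text{for all }i, \tag{3}$$
*and the event $\mathcal E=\{\sum_iZ_i\le L\}$ has probability at least $1-e/T$.*

**Proof.** Let $\bar X_{i,n}$ be the average of the first $n$ outcomes of arm $i$, and define
$$Z_i=\max_{n\in\{1,2,4,\dots,2^{J-1}\}}\big(n(\bar X_{i,n}-\theta_i)^2-c\big)_+ .$$
Inequality (3) holds by definition when $s_i\ge1$. It holds when $s_i=0$ because $c\ge1$.

By Hoeffding's inequality, $\mathbb P(Z_i>z)\le2Je^{-2c-2z}\le e^{-2z}/d$ for all $z\ge0$. Hence
$$\mathbb E[e^{Z_i}]=1+\int_0^\infty e^z\,\mathbb P(Z_i>z)\,dz\le1+\frac1d .$$
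The $Z_i$ are independent, so $\mathbb E[e^{\sum_iZ_i}]\le e$. Markov's inequality completes the proof. $\square$

### B.2 A counting lemma

The next lemma charges regret to individual observations, following the method of [2, 3]. In a given round, write $\Delta=\Delta_{M(t)}$ and $p_i=p_i(M(t))$. For $h\ge1$, call a set $I$ of arms *$h$-light* if $\sum_{i\in I}p_i\le h$. The set $[d]$ is always $m$-light.

**Lemma 3.** *Fix $b>0$ and $h\ge1$. For any algorithm, the expected sum of $\Delta$ over the indicated rounds is bounded as follows.*

*(i) Over rounds with $\Delta\le\sum_ip_i\sqrt{b/n_i}$, it is at most $16\,dmb/\delta$.*

*(ii) Over rounds with $\Delta\le\sum_{i\in I}p_i\min\{\sqrt{b/n_i},\,b/(\delta n_i)\}$ for some $h$-light $I$, it is at most $16\,db\log(eh)/\delta$.*

*(iii) Over rounds with $\Delta^2\le b\sum_{i\in I}p_i^2/n_i$ for some $h$-light $I$, it is at most $64\,db\log(eh)/\delta$.*

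**Proof.** Only rounds with $\Delta\ge\delta$ contribute. Each observation of arm $i$ increases $s_i$ by one. Thus, for any function $g\ge0$,
$$\mathbb E\sum_t\sum_ip_i\,g(s_i+1)=\mathbb E\sum_t\sum_i\mathbb 1\{i\text{ is triggered}\}\,g(s_i+1)\le d\sum_{s\ge1}g(s). \tag{4}$$
We will also use $s_i+1\le2n_i$ and $\sum_{1\le s\le y}s^{-1/2}\le2\sqrt y$.

(i) Arms with $s_i+1>8bm^2/\delta^2$ have $\sqrt{b/n_i}\le\delta/(2m)$. Together they contribute at most $\Delta/2$ to the right side. Hence $\Delta\le\sum_ip_i\,g(s_i+1)$, where
$$g(s)=2\sqrt{2b/s}\ \mathbb 1\{s\le8bm^2/\delta^2\}.$$
We have $\sum_sg(s)\le16bm/\delta$, and (4) applies.

(ii) Let $y=4b/\delta^2$. Arms of $I$ with $s_i+1>hy$ have $b/(\delta n_i)\le\delta/(2h)$. Together they contribute at most $\Delta/2$. Hence $\Delta\le\sum_ip_i\,g(s_i+1)$, where
$$g(s)=2\min\Big\{\sqrt{\frac{2b}s},\ \frac{2b}{\delta s}\Big\}\mathbb 1\{s\le hy\}.$$
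Split the sum over $s$ at $y$. Since $\sum_{y<s\le hy}1/s\le1+\log h$,
$$\sum_sg(s)\le4\sqrt{2by}+\frac{4b}\delta(1+\log h)\le\frac{16b\log(eh)}\delta ,$$
and (4) applies.

(iii) Split $I$ into $I_1=\{i\in I:n_i\le b/\delta^2\}$ and $I_2=I\setminus I_1$. If $I_1$ carries at least half of the sum, then $\Delta\le\sum_{i\in I_1}p_i\sqrt{2b/n_i}$. Otherwise, $\Delta\le\Delta^2/\delta\le\sum_{i\in I_2}2bp_i/(\delta n_i)$.

The minimum in (ii) equals its first argument on $I_1$ and its second argument on $I_2$. So in both cases the condition of (ii) holds with $4b$ in place of $b$. $\square$

### B.3 Proof of Theorem 2

The budget follows from the bounds on the numbers of epochs and of queries per epoch.

**Optimism.** On $\mathcal E$, the vector $\xi_i=\lfloor jZ_i/L\rfloor$ satisfies $\sum_i\xi_i\le j$ and $(1+\xi_i)L/j\ge Z_i$. By (3), $x^\xi\ge\theta$ in every epoch. By (A1), the value returned for this query is at least $\alpha\,\mathrm{opt}(\theta)$. The largest returned value is therefore also at least $\alpha\,\mathrm{opt}(\theta)$.

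**Regret on $\mathcal E$.** Let $M$ be the action played, and let $x=x^\xi$ now denote the query that produced it. Optimism and (A2) give $\Delta_M\le\sum_ip_i|x_i-\theta_i|$. By (3),
$$|x_i-\theta_i|\le\frac{2\sqrt c+\sqrt{L/j}}{\sqrt{n_i}}+\frac{\sqrt{Z_i}+\sqrt{\xi_iL/j}}{\sqrt{n_i}} .$$
Moreover, $\sum_i(\sqrt{Z_i}+\sqrt{\xi_iL/j})^2\le4L$. Applying the Cauchy–Schwarz inequality, as in the derivation of the ESCB index [4], we obtain
$$\Delta_M\le\sum_ip_i\sqrt{\frac{8c+2L/j}{n_i}}+\sqrt{4L\sum_i\frac{p_i^2}{n_i}} .$$

One of the two terms is at least $\Delta_M/2$. In the first case, use Lemma 3(i) with $b=4(8c+2L/j)$. In the second, use Lemma 3(iii) with $b=16L$ and $h=m$. The expected regret on $\mathcal E$ is at most
$$\frac d\delta\Big[512\,mc+\frac{128\,mL}j+1024\,L\log(em)\Big].$$

**Regret outside $\mathcal E$.** By (A2), an action $M$ returned for any query $x\in[0,1]^d$ satisfies
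$$r(M,\theta)\ge r(M,x)-m\ge\alpha\,r(M^\star,x)-m\ge\alpha\,\mathrm{opt}(\theta)-2m .$$
If $\delta>2m$, the regret is therefore zero. Otherwise the complement of $\mathcal E$ contributes at most $2em\le4e\,dm/\delta$, which is absorbed in the term $dmc/\delta$. $\square$

### B.4 Proof of Theorem 4

There are at most $(d+1)^j$ sets of size at most $j$, which gives the budget. In a linear instance all gaps are at most $m$, so the complement of $\mathcal E$ contributes at most $em\le e\,dm/\delta$. We now work on $\mathcal E$.

**Optimism.** Let $F=\{i\in M^\star:Z_i>L/k\}$, so that $|F|\le k$. By (3), $\theta_i\le w_i$ for $i\in M^\star\setminus F$, and $\theta_i-w_i\le\sqrt{Z_i/n_i}$ for $i\in F$. By the Cauchy–Schwarz inequality,
$$\theta(M^\star)-w(M^\star)\le\sqrt{L\,V(F)} .$$

Let $I$ consist of the $\min\{j,|F|\}$ arms of $F$ with the smallest $n_i$. Since $k\ge j$ and $|F|\le k$, we have $V(F)\le(k/j)V(I)$. As $I\subset M^\star$,
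$$x^I(M^\star)=w(M^\star)+\sqrt{(kL/j)V(I)}\ge\theta(M^\star).$$
The largest returned value is thus at least $\alpha\,\mathrm{opt}(\theta)$.

**Regret.** Let $M$ be the action played, and let $x^I$ now denote the query that produced it. If $I$ is nonempty, then
$$x^I(M)-w(M)=V(M\cap I)\sqrt{\frac{kL}{jV(I)}}\le\sqrt{\frac{kL}j\,V(M\cap I)} .$$
The resulting inequality is trivial if $I$ is empty. Combining it with optimism and (3) gives
$$\Delta_M\le\sum_{i\in M}\sqrt{\frac{8c+2L/k}{n_i}}+\sqrt{L\,V(M)}+\sqrt{\frac{kL}j\,V(M\cap I)} .$$

One of the three terms is at least $\Delta_M/3$. We apply, respectively:

* Lemma 3(i) with $b=9(8c+2L/k)$;
* Lemma 3(iii) with $b=9L$ and $h=m$;
* Lemma 3(iii) with $b=9kL/j$ and $h=j$.

This yields
$$R(T)\le\frac{Cd}\delta\Big[mc+L\Big(\frac mk+\log(em)+\frac kj\log(ej)\Big)\Big].$$
By the choice of $k$, we have $m/k\le\sqrt{m\log(ej)/j}$ and $(k/j)\log(ej)\le\log(ej)+\sqrt{m\log(ej)/j}$. Since $j\le m$, the theorem follows. $\square$

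### B.5 Proof of Theorem 5

**Budget.** When $u$ is halved, there are two distinct candidates, so one of them is nonempty. It satisfies $1/T\le V(M)\le u^2/f$, which implies $u\ge T^{-1/2}$. There are thus at most $1+\log_2(m\sqrt T)\le N$ halvings. Step 1 is executed at most $2N$ times, with $d+1$ calls each time.

As in Section B.4, the complement of $\mathcal E$ contributes at most $e\,dm/\delta$ to the regret. We work on $\mathcal E$.

**Gaps of the candidates.** Put $z_i=\sqrt{n_i}\,|\hat\theta_i-\theta_i|$ and $\beta_i=w_i-\hat\theta_i$. By (3), $\sum_{i\in M}z_i^2\le f$ for every action $M$. Therefore
$$w(M)\le\theta(M)+\sqrt{fV(M)}+\beta(M). \tag{5}$$

Let $i\in M^\star$. If $\beta_i=\sqrt{f/n_i}$, then $\theta_i\le w_i$. Otherwise,
$$\theta_i-w_i\le\frac{z_i}{\sqrt{n_i}}-\frac f{un_i}\le\frac{uz_i^2}{4f}.$$
Summing over $M^\star$ gives
$$w(M^\star)\ge\theta(M^\star)-u/4. \tag{6}$$
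Since the oracle is exact, every candidate $M$ satisfies $w(M)+3u\ge w(M^\star)$. Hence
$$\Delta_M\le13u/4+\sqrt{fV(M)}+\beta(M). \tag{7}$$
Finally, if $V(M)\le u^2/f$, then both $\sqrt{fV(M)}$ and $\beta(M)$ are at most $u$.

**The precision stays above $\delta/12$.** When $u$ is halved, some candidate is suboptimal, because the optimum is unique. That candidate has $V(M)\le u^2/f$, so (7) gives $\delta<6u$. Initially $u=m\ge\delta$. Thus $u\ge\delta/12$ at all times.

**Step 3 selects the optimum.** Suppose that all candidates equal $M$ and that $V(M)\le u^2/f$. If there were an arm $i\in M^\star\setminus M$, the answer to the query $w+3ue_i$ and (6) would give
$$w(M)\ge w(M^\star)+3u\ge\theta(M^\star)+11u/4 .$$
But (5) gives $w(M)\le\theta(M)+2u$, a contradiction. Hence $M^\star\subset M$, and $M$ is optimal because the means are nonnegative.

**Regret of step 2.** An action played in step 2 has $u<\sqrt{fV(M)}$. By (7) and $u\ge\delta/12$,
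$$\Delta_M\le5\sqrt{fV(M)}+\sum_{i\in M}\min\Big\{\sqrt{\frac f{n_i}},\ \frac{12f}{\delta n_i}\Big\}.$$
One of the two terms is at least $\Delta_M/2$. Apply Lemma 3(iii) with $b=100f$ and Lemma 3(ii) with $b=24f$, both with $h=m$. The regret is at most $Cdf\log(em)/\delta$. $\square$

## C Proof of Corollary 1

**Upper bounds.** Take $j=\lfloor\log(Q/N)/\log(d+1)\rfloor$. Since $Q\ge N^3$ and $N\ge d+1$, we have $j\ge1$ and $q/6\le j\le q\le m$. The budgets $N(d+1)^j$ and $2N(d+1)$ are at most $Q$. The assumption $L\ge m\log N$ absorbs the additive terms in Theorems 2, 4 and 5.

**Lower bounds.** Since $d\ge8m^3$ and $q\ge3$, the integer $k$ of Theorem 1 is at most $3q$, and the integer $j$ of Theorem 3 is at most $5q$. Both theorems therefore apply when $c'_\alpha$ is small enough. Theorem 3 gives the bound for $\mathcal L_\alpha$.

For $\mathcal G_\alpha$, suppose that an algorithm with budget $Q$ attains a factor $\kappa\le m$, and take $\Delta=m/16$ in Theorem 1. All instances of that theorem have $\Delta_{\min}\ge\alpha/8$. The regret on each of them is thus at most
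$$\frac{8mdL}\alpha\le\frac{\alpha\sqrt T}8=\frac{2\alpha\Delta\sqrt T}m .$$
Theorem 1 then gives $\kappa\ge m/(768k)\ge m/(2304q)$. $\square$
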